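# Gaussian multipliers in place of pivoting: a short proof by rotating one column

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian elimination needs no pivoting when the leading blocks of its input are well conditioned. Pan, Qian and Zheng showed that a well conditioned matrix of full rank is likely to acquire this property after multiplication by a Gaussian matrix of mean zero. We give a short proof of their singular value and condition estimates, for real data with real multipliers and for complex data with complex multipliers. Both estimates follow from a single inequality. To prove it we rotate one column of the multiplier and observe that the smallest singular value takes almost every value at most four times. No result of random matrix theory is used. The constant 2.35 becomes 1 in the real case and $4/\pi$ in the complex case, and the exponential term in the condition estimate disappears.

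**2000 Math. Subject Classification:** 65F05, 65F35, 15A52

**Key Words:** Gaussian elimination, Randomized preconditioning, Smallest singular value, Condition number

## 1 Gaussian multipliers and elimination without pivoting

Gaussian elimination with no pivoting (*GENP*) implicitly inverts every leading block $A^{(k)}$ of its input $A$, and so it can fail even on a unitary matrix. The remedy studied in [PQZ09] is to multiply the input by a random matrix.

The main result of that paper can be stated as follows. Let $G$ be a fixed $m\times n$ matrix of rank $m$, let $U$ be a fixed $m\times p$ matrix, and let $X$ be an $n\times p$ Gaussian matrix with variance $\sigma^2$ and any mean, all over the same field. Let $y>0$, $l=\min\{n,p\}$, and $1\le k\le\min\{m,p\}$. Then [PQZ09, Theorem 3.5 and Corollary 3.2]

$$
\mathbb P\{\sigma_{\min}(GX+U)\le y\}\le \frac{2.35\,y\sqrt l}{\sigma\,\sigma_m(G)},\qquad
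\mathbb P\{\sigma_k((GX)^{(k)})\le y\}\le \frac{2.35\,y\sqrt k}{\sigma\,\sigma_m(G)}. \tag{1.1}
$$

If the mean is zero and $z\ge2\sigma\sqrt n$, then also [PQZ09, Corollary 3.3]

$$
\mathbb P\Big\{\operatorname{cond}(GX)^{(k)}>\frac{z\|G\|}{y}\Big\}\le \exp\Big(-\frac{(z-2\sigma\sqrt n)^2}{2\sigma^2}\Big)+\frac{2.35\,y\sqrt k}{\sigma\,\sigma_m(G)}. \tag{1.2}
$$

The transposed statements hold for multiplication on the left. We have corrected some misprints here (see Remark 3.1).

What does it take to prove these bounds? The shortest route that we know has three stages.

1. The SVD of $G$ reduces the problem to a square Gaussian matrix [PZ17, Theorem 4.3] (cf. also [PQY15]).
2. The inverse of that matrix is estimated as in [SST06, Lemma 3.2 and Theorem 3.3]. One bounds its action on a fixed vector, averages over random vectors by means of a comparison lemma, and optimizes a threshold numerically, which produces the constant 2.35.
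3. For (1.2) one adds the norm bound of [DS01, Theorem II.7], which rests on the comparison of Gaussian processes and on Gaussian concentration.

We replace all three stages with Theorem 3.1. Its proof counts the zeros of a trigonometric polynomial of degree two and evaluates a few Gaussian moments. It works with $GX+U$ directly and involves no inverse matrix and no parameter to optimize. Moreover, the norm of the rotated matrix stays constant, and so the same count bounds the condition number without any tail estimate for the norm.

The rotation of a pair of Gaussian vectors is a device of Maurey and Pisier [P86]. Kane [K11] combined it with zero counting to bound the Gaussian surface area of polynomial threshold functions, and our argument is closest to his. We rotate only one column, which keeps the degree equal to two in every dimension. The idea of testing a singular vector against an independent random vector comes from [SST06]. Level crossings of the smallest singular value also appear in the study of sign matrices in [HC26].

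For real matrices and $G=I$ the constant 1 is not new. It was conjectured in [SST06] and proved in [BKMS21, Proposition 2.5] by coupling singular value diffusions and applying the results of [E88]. Our argument gives an elementary proof of that proposition. In the complex case [BKMS21, Lemma 3.3] gives a bound quadratic in $y$, which is stronger than ours for small $y$. For condition estimates of order $1/x$ obtained by another method, see [W04].

Section 2 collects definitions and textbook facts. Section 3 contains the proof of (1.1) and (1.2). In Section 4 we apply the result to the pivot blocks of GENP.

## 2 Definitions and basic facts

### 2.1 General matrices

$\mathbb T$ is either $\mathbb R$ or $\mathbb C$. $A^H$ is the Hermitian transpose of $A$, $\|A\|$ is its spectral norm, and $A^{(k)}$ is its leading $k\times k$ block. $\sigma_j(A)$ is its $j$th largest singular value, and $\sigma_{\min}(A)=\sigma_{\min\{m,n\}}(A)$ for an $m\times n$ matrix. We write $\operatorname{cond}A=\|A\|/\sigma_{\min}(A)$, which is infinite unless $A$ has full rank.

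The function $\sigma_j$ is Lipschitz, and $\sigma_k(A)\ge\sigma_k(A^{(k)})$ [GL96, Section 8.6]. If $G$ is $m\times n$ with $m\le n$, and $G_k$ consists of its first $k$ rows, then

$$
\sigma_m(G)=\min_{\|\mathbf u\|=1}\|G^H\mathbf u\|,\qquad\text{and hence}\qquad \sigma_k(G_k)\ge\sigma_m(G). \tag{2.1}
$$

### 2.2 Gaussian matrices

A *standard Gaussian* scalar has law $N(0,1)$ if $\mathbb T=\mathbb R$. If $\mathbb T=\mathbb C$, it has independent real and imaginary parts of law $N(0,1/2)$. A standard Gaussian matrix or vector has independent standard Gaussian entries. Its law is unchanged by multiplication with a fixed unitary matrix over $\mathbb T$.

A *Gaussian matrix with mean $\bar X$ and variance $\sigma^2$* is a matrix $\bar X+\sigma X_0$, where $\bar X$ is fixed, $\sigma>0$, and $X_0$ is standard Gaussian. The report [PQZ09] takes the data and the multiplier over one field $\mathbb T$ but does not define complex Gaussian entries, and so we adopt the customary definition above. We do not treat real multipliers applied to nonreal data.

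Hereafter

$$
c=1,\ \ \beta=2\quad\text{for }\mathbb T=\mathbb R,\qquad\qquad c=4/\pi,\ \ \beta=1\quad\text{for }\mathbb T=\mathbb C .
$$

For a standard Gaussian vector $\mathbf z\in\mathbb T^d$ and independent standard Gaussian scalars $\xi$ and $\eta$ we have

$$
\mathbb E\|\mathbf z\|^{2n}=\prod_{j=0}^{n-1}(d+\beta j),\qquad\qquad \mathbb E|\operatorname{Re}(\xi\eta)|=\frac{2}{\pi c}. \tag{2.2}
$$

The first equation gives the moments of a gamma distribution. The second expectation equals $(\mathbb E|\xi|)^2=2/\pi$ over $\mathbb R$ and $\mathbb E|\eta|/\sqrt\pi=1/2$ over $\mathbb C$.

### 2.3 Change of variable

A Lipschitz function $f:[0,2\pi)\to[0,\infty)$ is differentiable almost everywhere. For every $\tau\ge0$ it satisfies

$$
\int_{\{f\le\tau\}}|f'(\theta)|\,d\theta=\int_0^\tau\#\{\theta:\ f(\theta)=t\}\,dt. \tag{2.3}
$$

This is the substitution rule for a function that need not be monotone [F69, Theorem 3.2.3].

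## 3 Singular values and condition numbers of the products

We begin with a crude bound on the expected norm. It is needed for (1.2) but not for (1.1).

**Lemma 3.1.** *A standard Gaussian matrix $Y$ with $n$ rows and at most $n+1$ columns satisfies $\mathbb E\|Y\|\le\sqrt{8n}$.*

*Proof.* By appending columns we may assume that there are $n+1$ of them. Write $\mu_d$ for the moment in (2.2). Let $\mathbf h\in\mathbb T^{n+1}$ be standard Gaussian and independent of $Y$. We have $\|Y\mathbf h\|\ge\|Y\|\,|\mathbf v^H\mathbf h|$ for a leading right singular vector $\mathbf v$ of $Y$. Given $Y$, the scalar $\mathbf v^H\mathbf h$ is standard Gaussian. Given $\mathbf h$, the vector $Y\mathbf h/\|\mathbf h\|$ is standard Gaussian. Therefore

$$
\mu_1\,\mathbb E\|Y\|^{2n}\le\mathbb E\|Y\mathbf h\|^{2n}=\mu_n\,\mu_{n+1}.
$$

The inequality of arithmetic and geometric means gives $\mu_n\le(2n)^n$. Also $\mu_{n+1}/\mu_1\le\prod_{j=1}^n(1+n/j)=\binom{2n}{n}\le4^n$. Hence $\mathbb E\|Y\|^{2n}\le(8n)^n$, and Jensen's inequality completes the proof. □

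**Theorem 3.1.** *Fix a matrix $G\in\mathbb T^{k\times n}$ of rank $k$, a matrix $U\in\mathbb T^{k\times k}$, and numbers $a,b\ge0$. Let $X\in\mathbb T^{n\times k}$ be standard Gaussian. Then*

$$
\mathbb P\{\sigma_k(GX+U)\le a+b\|X\|\}\le\frac{c\sqrt k\,(a+b\sqrt{8n})}{\sigma_k(G)}.
$$

*Proof.* Write $B=GX+U$. Since $G$ has rank $k$, $\det B$ is a nonzero polynomial in the entries of $X$, and so $\sigma_k(B)>0$ with probability one. It thus suffices to bound $\mathbb E\chi$, where $\chi$ is the indicator of the event $0<\sigma_k(B)\le a+b\|X\|$.

Choose unit vectors $\mathbf u$ and $\mathbf v$, depending measurably on $X$, such that $B\mathbf v=\sigma_k(B)\mathbf u$. Let $\mathbf g\in\mathbb T^n$ be standard Gaussian and independent of $X$, and write $\tau=a+b\|(X,\mathbf g)\|$.

*Rotation.* Fix a unit vector $\mathbf w\in\mathbb T^k$ and rotate $X\mathbf w$ against $\mathbf g$:

$$
X_\theta=X+\big((\cos\theta-1)X\mathbf w+\sin\theta\,\mathbf g\big)\mathbf w^H,\qquad \mathbf g_\theta=\cos\theta\,\mathbf g-\sin\theta\,X\mathbf w .
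$$

The matrix $(X_\theta,\mathbf g_\theta)$ is $(X,\mathbf g)$ times a fixed plane rotation. It therefore has the same law and the same norm as $(X,\mathbf g)$. Furthermore $dX_\theta/d\theta=\mathbf g_\theta\mathbf w^H$.

Let $B_\theta,\chi_\theta,\mathbf u_\theta,\mathbf v_\theta$ be the values of $B,\chi,\mathbf u,\mathbf v$ at $X_\theta$, and write $f(\theta)=\sigma_k(B_\theta)$. This function is Lipschitz, and $\chi_\theta=1$ implies that $0<f(\theta)\le\tau$. The function $\phi\mapsto\|B_\phi\mathbf v_\theta\|$ lies above $f$ and touches it at $\phi=\theta$. Hence, wherever $f$ is positive and differentiable, the two derivatives agree:

$$
f'(\theta)=\operatorname{Re}\big(\mathbf u_\theta^HG\mathbf g_\theta\cdot\mathbf w^H\mathbf v_\theta\big). \tag{3.1}
$$

*Counting.* Let $Q$ be a unitary matrix with first column $\mathbf w$. Only the first column of $B_\theta Q$ depends on $\theta$, and it is affine in $\cos\theta$ and $\sin\theta$. In the determinant

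$$
\det\begin{pmatrix}tI&B_\theta Q\\(B_\theta Q)^H&tI\end{pmatrix}=\det(t^2I-B_\theta^HB_\theta)
$$

the variable $\theta$ thus occurs in just one row and one column. So this is a trigonometric polynomial of degree at most two. It vanishes whenever $f(\theta)=t$, and it does not vanish at $\theta=0$ unless $t\ge 0$ is a singular value of $B$. Consequently $f$ takes every value, with at most $k$ exceptions, at most four times on $[0,2\pi)$. Now (2.3) and (3.1) give

$$
\int_0^{2\pi}\chi_\theta\,\big|\operatorname{Re}\big(\mathbf u_\theta^HG\mathbf g_\theta\cdot\mathbf w^H\mathbf v_\theta\big)\big|\,d\theta\le4\tau .
$$

*Averaging.* The law of the integrand does not depend on $\theta$. Taking expectations, we obtain

$$
\mathbb E\big[\chi\,|\operatorname{Re}(\mathbf u^HG\mathbf g\cdot\mathbf w^H\mathbf v)|\big]\le\frac2\pi\,\mathbb E\tau
$$

for every fixed unit vector $\mathbf w$. Substitute $\mathbf w=\mathbf h/\|\mathbf h\|$, where $\mathbf h\in\mathbb T^k$ is standard Gaussian and independent of $(X,\mathbf g)$. Multiply by $\|\mathbf h\|$ and average over $\mathbf h$. Since $\mathbb E\|\mathbf h\|\le\sqrt k$, we get

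$$
\mathbb E\big[\chi\,|\operatorname{Re}(\mathbf u^HG\mathbf g\cdot\mathbf h^H\mathbf v)|\big]\le\frac2\pi\sqrt k\;\mathbb E\tau .
$$

Given $X$, the scalars $\mathbf u^HG\mathbf g/\|G^H\mathbf u\|$ and $\mathbf h^H\mathbf v$ are independent and standard Gaussian. By (2.1) and (2.2) the left-hand side is therefore at least $\frac{2}{\pi c}\,\sigma_k(G)\,\mathbb E\chi$. Finally, $\mathbb E\tau\le a+b\sqrt{8n}$ by Lemma 3.1, because $k\le n$. □

The two estimates of Section 1 correspond to two choices of $a$ and $b$.

**Corollary 3.1.** *Fix $G\in\mathbb T^{m\times n}$ of rank $m$ and $U\in\mathbb T^{m\times p}$. Let $X\in\mathbb T^{n\times p}$ be Gaussian with mean $\bar X$ and variance $\sigma^2$. Write $W=GX+U$ and $\bar W=G\bar X+U$. Let $1\le k\le\min\{m,p\}$, $y\ge0$, and $x>0$. Then*

*a)* $\displaystyle \mathbb P\{\sigma_k(W)\le y\}\le\mathbb P\{\sigma_k(W^{(k)})\le y\}\le\frac{c\,y\sqrt k}{\sigma\,\sigma_m(G)}$,

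*b)* $\displaystyle \mathbb P\{\operatorname{cond}W^{(k)}\ge x\}\le\frac{c\sqrt k\,\big(\|\bar W\|+\sigma\sqrt{8n}\,\|G\|\big)}{x\,\sigma\,\sigma_m(G)}$.

*By transposition the same bounds hold for $XH+V$, where $H\in\mathbb T^{n\times m}$ has rank $m$ and replaces $G$, $X$ is $p\times n$, and $V$ is fixed.*

*Proof.* We have $W^{(k)}=(\sigma G_k)X'+\bar W^{(k)}$, where $X'$ is a standard Gaussian $n\times k$ matrix and $\sigma_k(\sigma G_k)\ge\sigma\,\sigma_m(G)$ by (2.1). For part a) apply Theorem 3.1 with $a=y$ and $b=0$. For part b) note that $\operatorname{cond}W^{(k)}\ge x$ implies

$$
\sigma_k(W^{(k)})\le\big(\|\bar W\|+\sigma\|G\|\,\|X'\|\big)/x,
$$

and apply the theorem with $a=\|\bar W\|/x$ and $b=\sigma\|G\|/x$. □

**Corollary 3.2.** *Under the assumptions of Section 1, bounds (1.1) hold with $c$ in place of $2.35$. Bound (1.2) holds with $\sqrt2\,c<1.81$ in place of $2.35$ and without the exponential term.*

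*Proof.* The first bound of (1.1) is Corollary 3.1a) for $k=\min\{m,p\}\le l$. The second is its case $U=0$. For $U=0$ and $\bar X=0$, Corollary 3.1b) reads

$$
\mathbb P\{\operatorname{cond}(GX)^{(k)}\ge x\}\le\frac{c\sqrt{8kn}\,\operatorname{cond}G}{x}. \tag{3.2}
$$

Substitute $x=z\|G\|/y$ and use $z\ge2\sigma\sqrt n$. □

**Remark 3.1.** In [PQZ09, Theorem 3.5] the multiplier has the form $\bar U(A+M)\bar V$, with $A$ Gaussian of mean zero, $M$ fixed, and $\bar U,\bar V$ fixed and unitary. This is a Gaussian matrix with mean $\bar UM\bar V$, and so it is covered above.

Corollary 3.2 of that report asks for rank $n$ although $m\le n$, which is our case $m=n$. Its Corollary 3.3 is printed without the minus sign in the exponent, which makes it vacuous, and with the threshold $yz\|G\|$. The two estimates combined in its proof yield (1.2), and one of them requires mean zero. Our Corollary 3.1b) allows any mean.

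## 4 Pivot blocks of GENP and of recursive block elimination

Suppose that all leading blocks of an $m\times m$ matrix $A$ are nonsingular, and write $N=\|A\|$ and $N_-=\max_k\|(A^{(k)})^{-1}\|$. Recursive block elimination splits $A$ into a leading block and its Schur complement, and then treats both of them in the same way. GENP is the case where each leading block that is split off has size one. We call the matrices so produced *pivot blocks*.

The deterministic part of the next proof repeats the argument of [PQZ09, Theorem 6.1].

**Theorem 4.1.** *Let $G\in\mathbb T^{m\times n}$ have rank $m$, let $X\in\mathbb T^{n\times m}$ be standard Gaussian, and write $A=GX$. Then all leading blocks of $A$ are nonsingular with probability one, and for $x>0$*

$$
\mathbb P\{NN_-\ge x\}\le\frac{8\,m^{3/2}n^{1/2}\operatorname{cond}G}{x}.
$$

*If $NN_-<x$, then every pivot block has condition number at most $x(1+x)$.*

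*Proof.* Nonsingularity follows from Corollary 3.1a) for $y=0$. Fix $k$ and write $X=(X',X'')$, where $X'$ has $k$ columns. If $N\|(A^{(k)})^{-1}\|\ge x$, then

$$
\sigma_k(G_kX')\le\|G\|\,(\|X''\|+\|X'\|)/x .
$$

Apply Theorem 3.1 conditionally on $X''$, and then apply Lemma 3.1 to $X''$. The probability of this event is at most $2c\sqrt{8kn}\,\operatorname{cond}G/x$. Sum over $k$ and use $2c\sqrt8<8$.

For $0\le h<k\le m$ let $S_{h,k}$ be the Schur complement of $A^{(h)}$ in $A^{(k)}$, where $S_{0,k}=A^{(k)}$. Its inverse is a trailing block of $(A^{(k)})^{-1}$. For $h<j<k$ the matrix $S_{h,j}$ is a leading block of $S_{h,k}$. Comparing inverses shows that the Schur complement of this block is $S_{j,k}$. So every pivot block is some $S_{h,k}$. We have $\|S_{h,k}^{-1}\|\le N_-$, and the formula for the Schur complement gives $\|S_{h,k}\|\le N+N^2N_-$. Multiply these two bounds. □

**Remark 4.1.** Two-sided preconditioning also handles rank deficient inputs. Let $M\in\mathbb T^{n\times n}$ have rank $\rho\ge1$, and write $\kappa=\sigma_1(M)/\sigma_\rho(M)$. Let $Y\in\mathbb T^{\rho\times n}$ and $X\in\mathbb T^{n\times\rho}$ be independent and standard Gaussian.

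Choose an $n\times\rho$ matrix $T$ with orthonormal columns such that $M=MTT^H$. Then $\operatorname{cond}(MT)=\kappa$ and $\operatorname{cond}(YM)=\operatorname{cond}(YMT)$. The transposed form of (3.2) gives $\mathbb P\{\operatorname{cond}(YM)\ge t\}\le4n\kappa/t$. Apply Theorem 4.1 conditionally on $Y$, with $G=YM$. For $A=YMX$ and all $t,x>0$ we obtain

$$
\mathbb P\{NN_-\ge x\}\le\frac{4n\kappa}{t}+\frac{8n^2t}{x}.
$$

## References

[BKMS21] J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava, Gaussian Regularization of the Pseudospectrum and Davies' Conjecture, *Communications on Pure and Applied Mathematics*, **74**, 2114–2131, 2021. arXiv:1906.11819.

[DS01] K. R. Davidson, S. J. Szarek, Local Operator Theory, Random Matrices and Banach Spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366, North-Holland, Amsterdam, 2001.

[E88] A. Edelman, Eigenvalues and Condition Numbers of Random Matrices, *SIAM J. on Matrix Analysis and Applications*, **9**, 543–560, 1988.

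[F69] H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.

[GL96] G. H. Golub, C. F. Van Loan, *Matrix Computations*, third edition, Johns Hopkins University Press, Baltimore, 1996.

[HC26] H. He, G. Cheng, The Smallest Singular Value of a Random Sign Matrix: the Spielman–Teng Conjecture, arXiv:2611.32090, 2026.

[K11] D. M. Kane, The Gaussian Surface Area and Noise Sensitivity of Degree-$d$ Polynomial Threshold Functions, *Computational Complexity*, **20**, 389–412, 2011. arXiv:0912.2709.

[P86] G. Pisier, Probabilistic Methods in the Geometry of Banach Spaces, *Lecture Notes in Mathematics*, **1206**, 167–241, Springer, Berlin, 1986.

[PQY15] V. Y. Pan, G. Qian, X. Yan, Random Multipliers Numerically Stabilize Gaussian and Block Gaussian Elimination: Proofs and an Extension to Low-rank Approximation, *Linear Algebra and Its Applications*, **481**, 202–234, 2015. arXiv:1406.5802.

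[PQZ09] V. Y. Pan, G. Qian, A.-L. Zheng, Randomized Preconditioning versus Pivoting, Technical Report TR-2009010, Graduate Center, City University of New York, 2009.

[PZ17] V. Y. Pan, L. Zhao, Numerically Safe Gaussian Elimination with No Pivoting, *Linear Algebra and Its Applications*, **527**, 349–383, 2017. arXiv:1501.05385.

[SST06] A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed Analysis of the Condition Numbers and Growth Factors of Matrices, *SIAM J. on Matrix Analysis and Applications*, **28**, 446–476, 2006.

[W04] M. Wschebor, Smoothed Analysis of $\kappa(A)$, *J. of Complexity*, **20**, 97–107, 2004.
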